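# Online Sparse Linear Approximation and Tracking of Moving Signals at the Optimal Measurement Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online sparse approximation when the sensing matrices vary with time, the measurements are adversarial, and the signal moves. Suppose that at most $d$ of its $N$ entries change per round. We show that $\mathcal O(d\ln(eN/d))$ random measurements per round allow a causal polynomial-time policy to keep its expected cumulative squared error within a constant factor of the noise energy. Neither the constant nor the number of measurements depends on the horizon, the signal's sparsity or amplitude, or the noise level, which may be unknown and time-varying. The number of measurements is optimal up to a constant. We also prove that both time-varying sensing and a cumulative error criterion are necessary at this rate. When every matrix is a restricted isometry, a second policy attains logarithmic regret per changed entry of the comparator, for adversarial matrices and bounded adversarial measurements, using a modestly larger support.

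**Index Terms:** Sparse Approximation, Dynamic Compressed Sensing, Dynamic Regret, Fixed Share.

## I. Introduction

In *online sparse linear approximation* (OSLA), a learner chooses a $K$-sparse $x_t\in\mathbb R^N$, observes $y_t\in\mathbb R^M$, and pays $\frac12\|y_t-\Phi x_t\|^2$. Mukhopadhyay and Mukherjee [1] obtained sublinear static regret by applying a greedy recovery algorithm to averaged measurements. Their analysis assumes a fixed matrix with the restricted isometry property (RIP), Gaussian noise, and signals with a common support. They leave open time-varying matrices and adversarial measurements. Once the support can move, a further question arises: should the learner pay for all $K$ nonzero entries, or only for the $d\ll K$ entries that change?

This is a basic question of dynamic compressed sensing [2]. The time-invariant error bounds for modified-CS [3] and dynamic $\ell_1$ filtering [4] assume RIP of order at least $K$, and hence need $M\ge K$. Ba et al. [5] showed that RIP of order $\mathcal O(d)$ suffices for exact recovery without noise. With noise, errors accumulate. If $u_t-\alpha u_{t-1}$ is sparse, the bound of Kazemipour et al. [6] on the average error over $T$ rounds contains the factor $(1-\alpha^T)/(1-\alpha)$, which tends to $T$ as $\alpha\to1$. Theorem 3 below shows that RIP of order $\mathcal O(d)$ alone cannot prevent unbounded growth.

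In online learning, the shifting bounds of [7] depend on the norm of the comparator. Fosson [8] studies dynamic regret for a convex relaxation of the sparsity constraint. General reductions to approximate offline optimization give square-root static regret [9]. For adversarial sparse regression with limited access to features, [10] gives $\tilde{\mathcal O}(T^{2/3})$ static regret with supports of size $\mathcal O(K\ln T)$ under an RIP-type condition.

Our contributions are as follows.

- **Tracking at the rate of change.** Our main result, Theorem 1, bounds the cumulative error by a constant times the noise energy, using $\mathcal O(d\ln(eN/d))$ measurements and polynomial time per round. Up to constants, this is what one would get if the previous signal were revealed exactly in every round. A predictive version is constant-competitive for OSLA on arbitrary measurement sequences, up to the comparator's movement.
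- **Adversarial regret under RIP.** Theorem 2 addresses both questions of [1], with regret $\mathcal O(\ln(NT))$ per changed entry and a relaxed support size.
- **Converse results.** Theorem 3 shows that the tracking rate is optimal, that a fixed matrix needs $M\ge K$, and that a bound at every individual time needs $M\ge d(K/d)^{\Omega(1)}$.

*Organization of paper:* Section II presents the policies, Section III analyzes them, and Section IV proves the converse results. Section V concludes. The remaining proofs are in the appendices.

*Preliminaries and Notations:* The Euclidean norm is $\|\cdot\|$, and $C$ denotes absolute constants that may change from line to line. We write $\operatorname{clip}$ for truncation to $[-1,1]$. The map $H_K$ keeps the $K$ entries of largest magnitude, so $\|H_K(x)-u\|\le2\|x-u\|$ for $K$-sparse $u$. The restricted isometry constant $\delta_k(\Phi)$ is the least $\delta$ such that $|\|\Phi x\|^2-\|x\|^2|\le\delta\|x\|^2$ for all $k$-sparse $x$. A *sign matrix* is an $m\times N$ matrix with independent uniform entries $\pm1/\sqrt m$. Throughout, $1\le d\le N$.

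## II. Proposed Online Policies for OSLA

### A. Problem formulation

In round $t$, the learner predicts a sparse $x_t$ and then observes $(\Phi_t,y_t)$. Its regret against a trajectory $u=(u_t)$, with $u_0=0$, is

$$R_T(u)=\sum_{t=1}^T\tfrac12\|y_t-\Phi_tx_t\|^2-\sum_{t=1}^T\tfrac12\|y_t-\Phi_tu_t\|^2 .$$

We call $w_t=y_t-\Phi_tu_t$ the noise. This is a definition and places no restriction on $y_t$. In the associated *tracking* problem, the learner outputs an estimate $\hat u_t$ after seeing $y_t$ and pays $\|\hat u_t-u_t\|^2$.

Our main policy uses a fresh sign matrix $\Psi_t$ in each round. Let $\mathcal F_t$ be the complete history before $\Psi_t$ is drawn, including the learner's earlier coin tosses. The matrix $\Psi_t$ is independent of $\mathcal F_t$. The adversary sees both and chooses $y_t$. The learner then tosses its coins for round $t$.

### B. Algorithm Development

The *Multiscale Modular Filter* (MMF) has two versions:

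- The predictive version, P-MMF, uses $\Phi_t=\Psi_t$.
- The tracking version, T-MMF, stacks a fixed matrix $A$ on top of $\Psi_t$. It also uses a deterministic sparse recovery routine ALG for $A$.

We write $y_t^A$ and $y_t^\Psi$ for the corresponding parts of $y_t$.

Applying ALG to $y^A_t-y^A_{t-1}$ recovers each increment up to the noise level. The sum $c_t$ of these estimates nevertheless drifts away from $u_t$. This drift can be dense, although its increments are sparse. MMF estimates it from the rows of $\Psi_t$. Rounds $3j-2,3j-1,3j$ form *stage* $j$, at the end of which the drift estimate is $a_j$.

Fix a small constant $\theta\in(0,1/8]$ and put

$$W=\lceil N/d\rceil,\qquad Q=\lceil\sqrt N/\theta\rceil,\qquad L=\ln(6W^2/\theta).$$

On the cyclic group $\mathbb Z_{2Q}$, with $|k|$ the cyclic distance to zero, define the distribution

$$q(k)=\Big(1-\frac1{2W}\Big)\mathbf 1\{k=0\}+\frac{e^{-\theta|k|/W}}{2WZ},\qquad Z=\sum_ke^{-\theta|k|/W}\le\frac{3W}\theta .$$

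There is one *filter* $(\sigma,\tau)$ for each scale $\sigma\in2^{\mathbb Z}$ and each starting stage $\tau\ge1$. It is alive in stages $\tau,\dots,\tau+W-1$. It holds distributions $p_1,\dots,p_N$ on $\mathbb Z_{2Q}$, initially point masses at zero.

A filter represents each coordinate only modulo $2\sigma$. In stage $j$, it interprets $k$ as the unique correction $\zeta_i(k)\in[-\sigma,\sigma)$ with

$$\zeta_i(k)\equiv(a_{\tau-1}-a_{j-1})_i+k\sigma/Q\pmod{2\sigma}.$$

---

**Algorithm 1: MMF**

Initialize $c_0=a_0=\hat u_0=0$ and $y_0^A=0$. In round $t$, with $j=\lceil t/3\rceil$:

1. P-MMF predicts $x_t=H_K(\hat u_{t-1})$ and sets $c_t=0$. T-MMF sets $c_t=c_{t-1}+\mathrm{ALG}(y^A_t-y^A_{t-1})$. Both form $\tilde y_t=y^\Psi_t-\Psi_tc_t$.

2. **Scale**, if $t=3j-2$. Let $R=\|\tilde y_t-\Psi_ta_{j-1}\|$. Let $\sigma_j$ be the power of two in $[8R,16R)$, or zero if $R=0$. Every live filter replaces each $p_i$ by the convolution $p_i*q$.

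3. **Update**, if $t=3j-1$. Let $\phi_n\in\{\pm1\}^N$ be row $n$ of $\sqrt m\,\Psi_t$, and let $\bar y=\sqrt m(\tilde y_t-\Psi_ta_{j-1})$. Every live filter with $\sigma=\sigma_j$ does the following for $n=1,\dots,m$, using its own coins.
   - Compute $\mu_i=\sum_kp_i(k)\zeta_i(k)$ and $\lambda=\sigma+\|\mu\|$.
   - Record the candidate $a_{j-1}+\Pi\mu$, where $\Pi$ projects onto the centered ball of radius $\sigma$.
   - Draw $\beta_n\in\{\pm1\}$ with mean $\frac12\operatorname{clip}\big((\bar y_n-\langle\phi_n,\mu\rangle)/\lambda\big)$.
   - Multiply each $p_i(k)$ by $1+\beta_n\phi_{n,i}(\zeta_i(k)-\mu_i)/(24\lambda)$.

   If $\sigma_j=0$, the only candidate is $a_{j-1}$.

4. **Select**, if $t=3j$. Let $a_j$ minimize $\|\tilde y_t-\Psi_ta\|$ over the candidates $a$ of this stage.

5. Output $\hat u_t=c_t+a_{\lfloor t/3\rfloor}$.

---

The multipliers in step 3 lie in $[11/12,13/12]$ and have mean one under $p_i$, so each $p_i$ remains a probability distribution. Each stage has at most $Wm$ candidates.

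Several ingredients have classical origins. The convolution is a form of fixed share [11]. The linear multiplicative update comes from [12], and its use with one-bit observations resembles [13]. Starting a learner at every time follows [14]. Decoding a residue from a nearby estimate is the idea of nested lattice coding [15]. The work here lies in combining them across scales without losing a logarithmic factor.

## III. Performance Analysis

### a) Regret Analysis

*Assumption 1* (**Sparse changes**): Each $u_t$ is $\mathcal F_t$-measurable, $u_0=0$, and $\|u_t-u_{t-1}\|_0\le d$.

The trajectory may therefore react to the entire past, but it cannot anticipate the sign matrices.

*Assumption 2* (**Algorithmic stability**, for T-MMF only): For every $d$-sparse $z$ and every $e$, the vector $\mathrm{ALG}(Az+e)$ is $d$-sparse and lies within $\kappa\|e\|$ of $z$.

If $\delta_{13d}(A)<1/6$, then $12d$ steps of orthogonal matching pursuit on $Az+e$ leave a residual of norm at most $C\|e\|$ [16, Thm. 6.25]. RIP and a final application of $H_d$ then give Assumption 2 with an absolute $\kappa$. A sign matrix with $\mathcal O(d\ln(eN/d))$ rows has this RIP with high probability [16, Ch. 9]. If $13d>N$, take $A=I$.

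**Error Decomposition.** Let $b_t=u_t-c_t$ be the drift. In both versions, its increments are $2d$-sparse. The target of stage $j$ is $v_j=b_{3j-3}$, and we put $v_0=0$. Thus $v_j$ is determined before stage $j$, and $\|v_j-v_{j-1}\|_0\le6d$. In each round of that stage,

$$\tilde y_t=\Psi_tv_j+\xi_t,\qquad \xi_t=w_t^\Psi+\Psi_t(b_t-v_j).\tag{1}$$

Define

$$e_j=\|a_j-v_j\|,\qquad \rho_j=e_{j-1}+\|v_j-v_{j-1}\|,\qquad \omega_j^2=\sum_{t=3j-2}^{3j}\|\xi_t\|^2 .$$

Let $B_j$ be the distance from $v_j$ to the nearest candidate of stage $j$.

For the analysis, we partition the stages into *epochs*, separately at each scale $\sigma$:

- If $e_{j-1}\le\theta\sigma$, stage $j$ starts an epoch of **type I**. This includes $j=1$.
- Otherwise, if the current epoch already contains $W$ stages, stage $j$ starts an epoch of **type II**.
- Otherwise, the current epoch continues.

The *reference filter* of an epoch starting at $\tau$ is $(\sigma,\tau)$. Put $o=v_{\tau-1}$ for type I and $o=a_{\tau-1}$ for type II. For $j$ in the epoch, let $k_j\in\mathbb Z^N$ be the entrywise rounding of $Q(v_j-o)/\sigma$. The point $\tilde v_j=a_{\tau-1}+\sigma k_j/Q$ satisfies

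$$\|\tilde v_j-v_j\|\le\|a_{\tau-1}-o\|+\theta\sigma/2\le2\theta\sigma.\tag{2}$$

Finally, let $G_j$ be the increase of $\sum_i\ln p_i(k_{j,i})$ during step 3, for the reference filter at scale $\sigma_j$. Set $G_j=0$ if $\sigma_j=0$.

The next lemma says that selection is nearly as good as the best candidate, that poor candidates force a large gain $G_j$, and that the total gain is limited.

**Lemma 1.** *Let $\nu=e^{-m/11}$ and $c_*=1/18432$. Whenever the second moments involved are finite,*

$$\mathbb Ee_j^2\le8\,\mathbb EB_j^2+32\,\mathbb E\omega_j^2+2Wm\nu\,\mathbb E(\rho_j^2+\sigma_j^2),\tag{3}$$

$$c_*\mathbb EB_j^2\le\frac1m\mathbb E[\sigma_j^2G_j]+81\,\mathbb E\omega_j^2+3\theta^2\mathbb E\sigma_j^2+5\nu\,\mathbb E\rho_j^2.\tag{4}$$

*Moreover, on every sample path and for every $J$,*

$$\sum_{j\le J}\sigma_j^2G_j\le14\,dL\sum_{j\le J}\big(\sigma_j^2+e_j^2/\theta^2+\rho_j^2\big).\tag{5}$$

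The proof is in Appendix A. We now state the main result.

**Theorem 1.** *There are absolute constants $\theta,C_0,C$ such that the following holds for every $T$, provided $m\ge C_0\,d\ln(eN/d)$ and Assumption 1 holds.*

*(a) If every $u_t$ is $K$-sparse, the $K$-sparse predictions of P-MMF satisfy*

$$\mathbb E\sum_{t=1}^T\|y_t-\Phi_tx_t\|^2\le C\,\mathbb E\sum_{t=1}^T\big(\|y_t-\Phi_tu_t\|^2+\|u_t-u_{t-1}\|^2\big).\tag{6}$$

*(b) Under Assumption 2, with no sparsity assumption on $u_t$, T-MMF satisfies*

$$\mathbb E\sum_{t=1}^T\|\hat u_t-u_t\|^2\le C(1+\kappa^2)\,\mathbb E\sum_{t=1}^T\varepsilon_t^2.\tag{7}$$

*Here $\varepsilon_t$ is any $\mathcal F_t$-measurable quantity with $\mathbb E[\|w_t\|^4\mid\mathcal F_t]\le\varepsilon_t^4$. In particular, (7) covers arbitrary noise with $\|w_t\|\le\varepsilon_t$. The policy is not told $\varepsilon_t$.*

*Proof.* We may assume that the relevant right-hand side is finite. Put $J=\lfloor T/3\rfloor$ and $\iota_t=\|b_t-b_{t-1}\|$, with quantities at nonpositive times equal to zero. Let

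$$X=\mathbb E\sum_{j\le J}e_j^2,\qquad Y=\mathbb E\sum_{j\le J}\omega_j^2+\mathbb E\sum_{t\le T}\iota_t^2 .$$

*Bounding $Y$.* Let $\Lambda_t$ be the maximum of $\|\Psi_tz\|$ over $2d$-sparse unit vectors $z$. It is independent of $\mathcal F_t$, and $\mathbb E\Lambda_t^4\le C$ by Appendix A. By (1),

$$\|\xi_t\|\le\|w_t\|+\Lambda_t(\iota_t+\iota_{t-1}+\iota_{t-2}).$$

For P-MMF, $\iota_t=\|u_t-u_{t-1}\|$ is $\mathcal F_t$-measurable. Hence $Y$ is bounded by the right-hand side of (6).

For T-MMF, Assumption 2 gives $\iota_t\le\kappa(\|w_t\|+\|w_{t-1}\|)$. Earlier noise vectors are $\mathcal F_t$-measurable, and Cauchy–Schwarz gives $\mathbb E[\Lambda_t^2\|w_t\|^2\mid\mathcal F_t]\le C\varepsilon_t^2$. Hence $Y$ is bounded by the right-hand side of (7).

*Bounding $X$.* Since $\|v_j-a_{j-1}\|\le\rho_j$, steps 2 and 3 give

$$\mathbb E\sigma_j^2\le512\,\mathbb E(\rho_j^2+\omega_j^2),\qquad e_j\le\rho_j+\sigma_j.$$

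By induction, $X$ is finite. Also, $\mathbb E\sum_{j\le J}(\rho_j^2+\sigma_j^2)\le C(X+Y)$. Substituting (4) into (3), summing over $j$, and applying (5) gives

$$X\le CY+C\Big(\theta^2+Wm\nu+\frac{dL}{m\theta^2}\Big)(X+Y),$$

where $C$ does not depend on $\theta$.

First fix $\theta$ so that $C\theta^2\le1/6$. Then $L=\mathcal O(\ln(eN/d))$. Moreover, $W\le e^{m/C_0}$ and $m\ge C_0$. A sufficiently large $C_0$ therefore makes each of the other two terms contribute at most $1/6$. It follows that $X\le CY$.

*Conclusion.* For $j=\lfloor t/3\rfloor$, we have $\hat u_t-u_t=(a_j-v_j)-(b_t-v_j)$. The last difference is a sum of at most five increments of $b$. Thus

$$\mathbb E\sum_{t\le T}\|\hat u_t-u_t\|^2\le C(X+Y)\le CY,$$

which proves (b). For (a), the vector $x_t-u_t$ is $\mathcal F_t$-measurable, so

$$\mathbb E\|y_t-\Psi_tx_t\|^2\le2\,\mathbb E\|w_t\|^2+2\,\mathbb E\|x_t-u_t\|^2.$$

The bound $\|x_t-u_t\|\le2\|\hat u_{t-1}-u_{t-1}\|+\|u_t-u_{t-1}\|$ completes the proof. ∎

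When each round has enough measurements for RIP at the signal's sparsity, a simpler coordinatewise filter gives a regret bound, even for adversarial matrices. The policy and the proof are in Appendix B.

**Theorem 2.** *Let $K<s\le N$ and $\gamma=1-\delta-(1+3\delta)K/s>0$. In each round, let an adversary choose $\Phi_t$ with $\delta_{2s}(\Phi_t)\le\delta$ and $y_t$ with $\|y_t\|\le1$. The adversary knows the past but not the current random prediction. There is a polynomial-time policy with $s$-sparse predictions such that, for every $D$,*

$$\mathbb E\sup_uR_T(u)\le\frac C\gamma(D+1)\ln(2NT).$$

*The supremum is over all trajectories with $\|u_t\|_0\le K$, $\|u_t\|\le1$, and $\sum_{t\le T}\|u_t-u_{t-1}\|_0\le D$.*

**Discussion:**

1. *No accumulation of error.* If $\|w_t\|\le\varepsilon$, the expected average squared error of T-MMF is $\mathcal O(\varepsilon^2)$ at every horizon. Without noise, recovery is exact. When one entry changes per round, $\mathcal O(\ln N)$ measurements suffice even after the signal has become dense.

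2. *Arbitrary signals.* Let $(z_t)$ be any deterministic sequence and let $y_t=\Phi_tz_t$. Take $A$ with unit columns and absolute $\kappa$, and flip its column signs at random before round one. For any fixed $u$ satisfying Assumption 1, we may take $\varepsilon_t^2=\|A(z_t-u_t)\|^2+\sqrt3\|z_t-u_t\|^2$. Its mean is at most $3\|z_t-u_t\|^2$. Hence (7) gives the instance-optimal bound
$$\mathbb E\sum_{t\le T}\|\hat u_t-z_t\|^2\le C\inf_{u:\ u_0=0,\ \|u_t-u_{t-1}\|_0\le d}\ \sum_{t\le T}\|z_t-u_t\|^2.$$

3. *Decaying states.* Suppose instead that $u_t-\alpha u_{t-1}$ is $d$-sparse, for a known $0<|\alpha|\le1$. Run T-MMF on $\alpha^{-t}y_t$ and multiply its output by $\alpha^t$. Since (7) holds at every horizon and $\alpha^{2t}$ is nonincreasing, summation by parts gives (7) for the original signal. The constant is uniform in $\alpha$, in contrast with [6].

4. *Static regret.* Taking $D=K$ in Theorem 2 gives static regret $\mathcal O(K\ln(2NT)/\gamma)$. For example, $\delta\le1/10$ and $s=2K$ give $\gamma\ge1/4$. The ratio $s/K$ may approach one as $\delta\to0$.

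5. *Some extra support is needed for logarithmic regret.* Take $s=K=1$, $\Phi=I_2$, and $y_t$ independent and uniform on the two coordinate vectors. Every prediction loses at least $3/8$ in expectation. The best fixed vector loses $T(1-\hat p^2)/2$, where $\hat p$ is the larger empirical frequency. The expected regret is therefore $\Omega(\sqrt T)$.

### b) Computational Complexity Analysis

We count operations on real numbers. A filter need not be stored until its scale is first selected. Its pending convolutions can then be applied together, using precomputed convolution powers of $q$. At most $W$ filters are processed per stage, and at most $W^2$ are stored.

Convolutions cost $\mathcal O(WNQ^2)$, updates cost $\mathcal O(WmNQ)$, and selection costs $\mathcal O(Wm^2N)$. For $m=\Theta(d\ln(eN/d))$, the total is $\mathcal O(N^3\ln(eN))$ per round, plus one call to ALG. This is independent of $t$ and of the dynamic range.

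## IV. Converse Results

In this section, the matrices have $M$ rows and columns of norm at most one. Rescaling T-MMF to meet this normalization changes only constants. The matrices may be deterministic or random, but they are not adapted to the observations. The estimator has unlimited computational power.

**Theorem 3.** *Let $K\le N$.*

*(i) If $\mathbb E\|\hat u_1-u_1\|^2\le C_1\mathbb E\varepsilon_1^2$ for all signals and noise as in Theorem 1(b), then $M\ge d\ln(eN/d)/(192\,C_1)$.*

*(ii) If $\Phi_t=\Phi$ is a fixed deterministic matrix and $M<K$, then no estimator satisfies (7) with a constant independent of $T$, even for $K$-sparse signals.*

*(iii) Let $K\ge2d$ and $r=\lceil2M/d\rceil+1$. There are a time $T$, a random $K$-sparse trajectory with $d$-sparse increments, and noise with $\mathbb E\|w_t\|^4\le3$ for all $t$, such that every causal estimator satisfies*

$$\mathbb E\|\hat u_T-u_T\|^2\ge\frac{\ln(K/(2d))}{2\ln r}.$$

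*Proof.* (i) This is the standard Fano argument; compare [17]. Take $d$ disjoint groups of $n=\lfloor N/d\rfloor$ coordinates. In each group, independently place one entry $\pm\alpha$ with uniform position and sign, where $\alpha^2=\frac12\ln(2n)$. Let $w_1\sim\mathcal N(0,I_M)$, so that $\varepsilon_1^2=2M$ is admissible.

Given the matrix and the other groups, the observation carries at most $\alpha^2/2=\frac14\ln(2n)$ nats about one group. The binary entropy of $1/8$ is less than $0.55\ln2$. By Fano's inequality, every test among the group's $2n$ hypotheses therefore errs with probability at least $1/8$.

The hypotheses are at least $\sqrt2\alpha$ apart, so each group contributes at least $\alpha^2/16$ to the mean squared error. Hence $2C_1M\ge d\ln(2n)/32$. Finally, $2n\ge\max(2,N/d)$ gives $\ln(2n)\ge\frac13\ln(eN/d)$.

(ii) There is a $K$-sparse unit vector $z$ with $\Phi z=0$. Choose a uniform sign. Build up $\pm z$ over $\lceil K/d\rceil$ rounds, and then keep it fixed. With $w_t=-\Phi u_t$, all observations vanish and the total noise energy is finite. Every later round has mean squared error at least one.

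(iii) Let $J$ be the largest integer with $2dr^{J-1}\le K$. Use phases $k=1,\dots,J$ of lengths $r^{J-k}$, and let $T$ be the last round. Phase $k$ fills $n_k=dr^{J-k}$ new coordinates, $d$ per round, with independent $\mathcal N(0,1/n_k)$ values. The total number of filled coordinates is at most $K$.

During phase $k$, the noise cancels the contribution of the entries inserted in that phase. Given the matrices, $w_t$ is a centered Gaussian vector with $\mathbb E\|w_t\|^2\le1$. Hence $\mathbb E\|w_t\|^4\le3$.

After phase $k$, at most $Mr^{J-k}/(r-1)\le n_k/2$ measurements remain. Even given the matrices and the values from all other phases, the estimator sees at most $n_k/2$ linear functionals of this Gaussian block. Its mean squared error on the block is therefore at least $1/2$. Summing over the blocks gives at least $J/2$, and $J>\log_r(K/(2d))$. ∎

Thus, under adversarial noise with bounded fourth moments, a constant error bound at every time requires $M/d$ to be a positive power of $K/d$. The cumulative guarantee requires only $M/d=\mathcal O(\ln(eN/d))$.

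## V. Conclusion and Future Work

With time-varying sensing, the number of measurements needed for stable cumulative tracking is determined by the rate of change. The optimal order is $d\ln(eN/d)$, and it is attainable causally in polynomial time under unknown adversarial noise.

Our guarantees are in expectation, the constants are large, and we have not tested the policies numerically. Theorem 1(a) gives a constant competitive factor, whereas the regret bound of Theorem 2 needs RIP in each round. It remains open to obtain a competitive factor near one in the undersampled regime, near-linear running time, or a version for partial Fourier measurements.

## Appendix A: Proof of Lemma 1

We first record standard facts about a sign matrix $\Psi$. For fixed $z$,

$$\mathbb E\|\Psi z\|^2=\|z\|^2,\qquad \mathbb E\|\Psi z\|^4\le3\|z\|^4,\qquad \mathbb P\big(\|\Psi z\|<\|z\|/2\big)\le\nu.\tag{8}$$

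Indeed, for unit $z$ and uniform $\phi\in\{\pm1\}^N$, the variable $U=\langle\phi,z\rangle^2$ has $\mathbb EU=1$ and $\mathbb EU^2\le3$. This gives the two moment bounds. It also gives $\mathbb Ee^{-U/4}\le1-\frac14+\frac3{32}\le e^{-5/32}$. Markov's inequality then bounds the probability by $e^{m/16-5m/32}\le\nu$.

Next, let $\Lambda'$ be the maximum of $\|\Psi z\|$ over $d$-sparse unit vectors. Using $1/4$-nets on both spheres, Hoeffding's inequality, and $m\ge d\ln(eN/d)$, we get

$$\mathbb P(\Lambda'>2x)\le(eN/d)^d\,9^{d+m}e^{-mx^2/2}\le e^{m(6-x^2/2)}.$$

The maximum over $2d$-sparse unit vectors is at most $2\Lambda'$. Hence $\mathbb E\Lambda_t^4\le C$.

### A. Upper bounding $e_j$

Condition on $\mathcal F_{3j}$. This fixes $v_j,\rho_j,\sigma_j$ and all candidates. Write $\Psi=\Psi_{3j}$, and let $a^\star$ be a candidate nearest to $v_j$.

By (8), with probability at least $1-Wm\nu$, every candidate $a$ satisfies $\|a-v_j\|\le2\|\Psi(a-v_j)\|$. On this event, the selection rule and (1) give

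$$e_j\le2\|\Psi(a^\star-v_j)\|+4\omega_j .$$

In all cases, $e_j\le\rho_j+\sigma_j$. Squaring and taking expectations proves (3).

### B. Upper bounding $B_j$

Condition on $\mathcal F_{3j-1}$, and write $\mathbb E'$ for the conditional expectation. This fixes $\sigma=\sigma_j$, the reference filter's state, and $r=v_j-a_{j-1}$. We will prove

$$c_*\mathbb E'B_j^2\le\frac{\sigma^2}m\mathbb E'G_j+\mathbb E'\omega_j^2+3\theta^2\sigma^2+5\|r\|^2\mathbf 1\{\sigma<2\|r\|\}.\tag{9}$$

This is immediate if $\sigma=0$, so assume $\sigma>0$.

Let $\zeta^\star_i=\zeta_i(k_{j,i})$. This is a representative of $(\tilde v_j-a_{j-1})_i$ modulo $2\sigma$ of least absolute value. Let $\mu_n,\lambda_n$ be the reference filter's values at row $n$, and put

$$z_n=\frac{\zeta^\star-\mu_n}{\lambda_n},\qquad X_n=\langle\phi_n,z_n\rangle.$$

Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$G_j\ge\sum_{n=1}^m\Big(\frac{\beta_nX_n}{24}-\frac{\|z_n\|^2}{576}\Big).\tag{10}$$

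*Removing the noise.* The noise may depend on all rows of $\Psi=\Psi_{3j-1}$, so $z_n$ need not be independent of $\phi_n$. We handle this by a change of measure.

Let $P$ be the conditional law of $(\Psi,\xi_{3j-1},\beta_1,\dots,\beta_m)$. Let $P_0$ have the same marginal on $(\Psi,\xi_{3j-1})$, but draw each $\beta_n$ with mean $\frac12\operatorname{clip}(X_n)$. The vector $z_n$ is a function of the earlier pairs $(\phi_l,\beta_l)$. Under $P_0$, the row $\phi_n$ is independent of these pairs.

For sign variables with means $a$ and $b$, where $|b|\le1/2$, the relative entropy is at most the $\chi^2$-divergence. The latter equals $(a-b)^2/(1-b^2)\le\frac43(a-b)^2$. Also, $\bar y_n=\langle\phi_n,r\rangle+\sqrt m\,\xi_{3j-1,n}$ and $\lambda_n\ge\sigma$. The chain rule therefore gives

$$\mathcal K:=\mathrm{KL}(P\|P_0)\le\frac m{3\sigma^2}\mathbb E'\|\xi_{3j-1}+\Psi(r-\zeta^\star)\|^2\le\frac m{\sigma^2}\big(\mathbb E'\omega_j^2+\|r-\zeta^\star\|^2\big).\tag{11}$$

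*The gain without noise.* Under $P_0$, conditionally on the earlier pairs,

$$\mathbb E_0e^{-\beta_nX_n/12}=\mathbb E_0\Big[\cosh\frac{X_n}{12}-\frac12\operatorname{clip}(X_n)\sinh\frac{X_n}{12}\Big]\le e^{\|z_n\|^2/288}-\frac1{24}\mathbb E_0[X_n\operatorname{clip}(X_n)].$$

This is always at most $e^{\|z_n\|^2/288}$.

If $\|z_n\|\le1$, then $\mathbb E_0[X_n^2\max(1,|X_n|)]\le\|z_n\|^2+\sqrt3\|z_n\|^3\le3\|z_n\|^2$. Cauchy–Schwarz then yields

$$\mathbb E_0[X_n\operatorname{clip}(X_n)]=\mathbb E_0\frac{X_n^2}{\max(1,|X_n|)}\ge\frac{\|z_n\|^2}3.$$

In this case,

$$\mathbb E_0e^{-\beta_nX_n/12}\le1+\frac{\|z_n\|^2}{144}-\frac{\|z_n\|^2}{72}\le e^{-\|z_n\|^2/144}.\tag{12}$$

We return to $P$ through the variational inequality $\mathbb E_PF\le\mathcal K+\ln\mathbb E_{P_0}e^F$.

*Case 1: $\sigma\ge2\|r\|$.* By (2), $\|\tilde v_j-a_{j-1}\|\le3\sigma/4$. No coordinate wraps around, so $\zeta^\star=\tilde v_j-a_{j-1}$. Consequently, $\|r-\zeta^\star\|\le2\theta\sigma$ and $\|z_n\|\le1$ for every $n$.

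Take $F=\sum_n(-\beta_nX_n/12+\|z_n\|^2/144)$. Iterating (12) gives $\mathbb E_{P_0}e^F\le1$. With (10), we obtain

$$\mathbb E'G_j\ge\frac1{576}\mathbb E'\sum_n\|z_n\|^2-\frac{\mathcal K}2.\tag{13}$$

Put $x=\|\mu_n-\zeta^\star\|$. Since $\|\zeta^\star\|\le\sigma$, we have $\lambda_n\le2\sigma+x$ and

$$\|\Pi\mu_n-\zeta^\star\|\le\min(x,2\sigma)\le\frac{4\sigma x}{2\sigma+x}\le4\sigma\|z_n\|.$$

Each $a_{j-1}+\Pi\mu_n$ is a candidate. Therefore

$$B_j^2\le\frac{32\sigma^2}m\sum_n\|z_n\|^2+8\theta^2\sigma^2.$$

Since $c_*=1/(32\cdot576)$, this bound together with (11) and (13) proves (9).

*Case 2: $\sigma<2\|r\|$.* Now $\|\zeta^\star\|\le\|r\|+2\theta\sigma\le2\|r\|$. It follows that

$$\|z_n\|\le2\|r\|/\sigma,\qquad\|r-\zeta^\star\|\le3\|r\|,\qquad B_j\le3\|r\|.$$

Take $F=\sum_n(-\beta_nX_n/12-\|z_n\|^2/288)$, for which again $\mathbb E_{P_0}e^F\le1$. By (10) and (11),

$$\frac{\sigma^2}m\mathbb E'G_j\ge-\frac{4\|r\|^2}{288}-\frac12\big(\mathbb E'\omega_j^2+9\|r\|^2\big).$$

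Since $4/288+9/2+9c_*<5$, this also proves (9).

*The probability of Case 2.* If $\sigma_j<2\|r\|$, then $R<\|r\|/4$ in step 2. Hence either $\omega_j>\|r\|/4$ or $\|\Psi_{3j-2}r\|<\|r\|/2$. The vector $r$ is $\mathcal F_{3j-2}$-measurable and $\|r\|\le\rho_j$. Thus (8) gives

$$\mathbb E\big[\|r\|^2\mathbf 1\{\sigma_j<2\|r\|\}\big]\le16\,\mathbb E\omega_j^2+\nu\,\mathbb E\rho_j^2.$$

Taking expectations in (9) proves (4). The term $\sigma_j^2G_j$ is integrable because $|G_j|\le mN$.

### C. Upper bounding the total gain

For an integer vector $l$, read modulo $2Q$, the definition of $q$ and $N/W\le d$ give

$$\operatorname{cost}(l):=-\sum_i\ln q(l_i)\le d+L\|l\|_0+\frac\theta W\|l\|_1.\tag{14}$$

Fix a scale $\sigma$ and an epoch starting at $\tau$. Set $k_{\tau-1}=0$, and consider the reference filter's potential $-\sum_i\ln p_i(k_{j,i})$. It starts at zero and is always nonnegative.

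Since $(p_i*q)(k')\ge p_i(k)q(k'-k)$, convolving and moving from $k_{j-1}$ to $k_j$ raises the potential by at most $\operatorname{cost}(k_j-k_{j-1})$. Call stage $j$ *active* if $\sigma_j=\sigma$. In an active stage, step 3 lowers the potential by $G_j$. In other stages, it leaves the potential unchanged.

Hence the epoch's total gain through stage $J$ is at most its total cost through its last active stage $j\le J$. Epochs without such a stage contribute nothing.

*Cost of one stage.* Unless $j$ starts a type II epoch, the vector $l=k_j-k_{j-1}$ satisfies

$$\|l\|_0\le6d,\qquad\|l\|_1\le\frac Q\sigma\|v_j-v_{j-1}\|_1+6d\le\frac{2N\rho_j}{\theta\sigma}+6d.$$

Because $L\ge\ln48>3.5$, inequality (14) bounds its cost by $8dL+2d\rho_j/\sigma$.

At the start of a type II epoch, the same estimates hold with $N$ in place of $6d$ and $v_j-a_{j-1}$ in place of $v_j-v_{j-1}$. The additional cost is at most $2WdL$. Distribute it equally over the $W$ stages of the preceding epoch. Each stage receives at most one such extra charge at this scale.

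*Which scales charge a stage.* Every charged stage $j$ is active, or is followed by another stage of its epoch, or is followed by the start of a type II epoch. In the last two cases, $e_j>\theta\sigma$, since otherwise stage $j+1$ would start a type I epoch. Thus stage $j$ is charged only at scales

$$\sigma\le S_j:=\max(\sigma_j,e_j/\theta).$$

At each such scale, its charge is at most $10dL+2d\rho_j/\sigma$. Multiplying by $\sigma^2$ and summing the geometric series over these scales gives

$$\sum_{j\le J}\sigma_j^2G_j\le\sum_{j\le J}\Big(\frac{40}3dLS_j^2+4d\rho_jS_j\Big)\le14\,dL\sum_{j\le J}(S_j^2+\rho_j^2).$$

This proves (5). ∎

## Appendix B: Proof of Theorem 2

The policy holds distributions $p_1,\dots,p_N$ on the grid $\{k/(NT):k\in\mathbb Z,\ |k|\le NT\}$, initially point masses at zero. Put $\eta=\gamma/81$. Each round has four steps.

1. Mix each $p_i$ with the uniform distribution, giving the latter weight $1/(2NT)$.

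2. Replace $(p_i)$ by the minimizer $(p_i')$ of $\sum_i\mathrm{KL}(p_i'\|p_i)$ subject to
$$\sum_ip_i'(v\ne0)\le K,\qquad\sum_i\mathbb E_{p_i'}v^2\le1.$$

3. Let $\mu_i$ be the mean of $p_i$, and put $\vartheta_i=p_i(v\ne0)$ and $\pi_i=\min(1,s\vartheta_i/K)$. Since $\sum_i\pi_i\le s$, systematic sampling [18] draws a set of size at most $s$ that contains each $i$ with probability $\pi_i$. Set $x_{t,i}=\mu_i/\pi_i$ on this set and zero elsewhere.

4. After observing $(\Phi_t,y_t)$, put $g=\Phi_t^\top(y_t-\Phi_t\mu)$ and
$$f_i(v)=2g_i(v-\mu_i)-(1-\delta)(v-\mu_i)^2.$$
Replace $p_i(v)$ by $p_i(v)e^{\eta f_i(v)}/Z_i$, where $Z_i$ normalizes.

Step 2 is a convex program of size polynomial in $N$ and $T$, which we treat as solved exactly. Projections of this kind appear in [7], and systematic sampling is used for online subset selection in [19].

*Sampling variance.* Fix a round, and take expectations over its sample $x=x_t$ only. Let $V_i$ be the variance of $p_i$. By Cauchy–Schwarz, $\mu_i^2\le\vartheta_i\mathbb E_{p_i}v^2$. For $\vartheta_i>0$, this gives

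$$\operatorname{Var}x_i=\mu_i^2\Big(\frac1{\pi_i}-1\Big)\le\frac Ks\mu_i^2\Big(\frac1{\vartheta_i}-1\Big)\le\frac KsV_i,\qquad \mathbb Ex_i^2\le\mathbb E_{p_i}v^2.$$

Coordinates with $\vartheta_i=0$ vanish. Hence $\mathbb Ex=\mu$, $\mathbb E\|x\|^2\le1$, and

$$U:=\mathbb E\|x-\mu\|^2\le\frac Ks\sum_iV_i.$$

*The normalizers.* RIP gives $\|\Phi_t\mu\|^2\le\mathbb E\|\Phi_tx\|^2\le2$. Thus $|g_i|\le\sqrt2(1+\sqrt2)$ and $|f_i(v)|\le9|v-\mu_i|\le18$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain

$$\frac1\eta\sum_i\ln Z_i\le-(1-\delta-81\eta)\sum_iV_i\le-(1+3\delta)U.\tag{15}$$

*Regret in one round.* For an independent copy $x'$ of $x$,

$$\mathbb E\|\Phi_t(x-\mu)\|^2=\tfrac12\mathbb E\|\Phi_t(x-x')\|^2\le(1+\delta)U.$$

For every $K$-sparse grid vector $u$, RIP and (15) therefore give

$$\begin{aligned}
\mathbb E\|y_t-\Phi_tx\|^2-\|y_t-\Phi_tu\|^2
&=2\langle g,u-\mu\rangle+2\,\mathbb E\|\Phi_t(x-\mu)\|^2-\mathbb E\|\Phi_t(u-x)\|^2\\
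&\le\sum_if_i(u_i)+(1+3\delta)U\\
&\le\frac1\eta\sum_i\big(\eta f_i(u_i)-\ln Z_i\big).
\end{aligned}$$

The last sum is exactly the decrease of $-\sum_i\ln p_i(u_i)$ in step 4.

*Summing over rounds.* Round the comparator trajectory entrywise toward zero. This preserves its constraints, creates no new changes, and alters its total loss by $\mathcal O(1)$. The potential $-\sum_i\ln p_i(u_{t,i})$ starts at zero and is nonnegative.

Step 1 and the move from $u_{t-1}$ to $u_t$ raise this potential by at most

$$1/T+\|u_t-u_{t-1}\|_0\ln\big(2NT(2NT+1)\big).$$

Step 2 cannot raise it, because the point masses at $u_t$ are feasible and relative entropy projections satisfy the Pythagorean inequality [20].

Consequently, on every sample path, the sum of the learner's conditional expected losses exceeds the loss of every admissible trajectory by at most $C(D+1)\ln(2NT)/\gamma$. Taking expectations proves the theorem. ∎
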